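\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\toD}{\stackrel{\mathrm{D}}{\longrightarrow}}

\begin{document}

\title{\large A SHORT PROOF OF ASYMPTOTIC NORMALITY\\ IN FREQUENTIST MODEL AVERAGING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A model averaging estimator pools the estimates from several candidate models, some of which may be far from the truth. Mitra, Lian, Mitra, Liang and Xie showed that it is asymptotically normal once its bias is subtracted. Their proof quotes a linear expansion of each maximum likelihood estimator and then applies the delta method. In this paper we replace both steps by one inequality, which compares the estimate directly with the score and follows from the definition of a derivative. The resulting proof uses no uniform law of large numbers, empirical process bound, fixed point theorem or inverse of a random matrix. It does not need a continuous Hessian. It gives the full theorem for vector-valued targets, and also covers misspecified regression models with a fixed design.

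\medskip
\noindent\textsc{Keywords}: Asymptotic distribution; Lindeberg condition; Maximum likelihood; Misspecified models; Model averaging estimators.

\section{Introduction}

An analyst who cannot tell which of several models is right may fit them all and report a weighted average of the estimates. To assess such an average, or to choose its weights, one needs its sampling distribution. \citet{HC} found the limiting distribution when all candidates lie within $O(1/\sqrt n)$ of the truth. Theorem~1 of \citet{Mitra} removes that restriction for fixed weights: the average is asymptotically normal after a bias correction, however wrong the candidates are. \citet{ADS} obtained a similar limit for non-nested models.

Most of the work behind this theorem lies in the first line of its proof. There \citet{Mitra} quote, from Chapter~5 of \citet{vdV}, an expansion of each maximum likelihood estimator (MLE) as a sum of independent terms. Another short-looking proof stacks the likelihood equations of all the models, in the manner of \citet{SB}, and applies the delta method to their joint solution. It rests on the same expansion. Table~\ref{tab} lists the usual ways to prove the expansion. Each asks for something that is not among the conditions listed by \citet{Mitra}, and each must still be followed by the delta method.

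\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.7cm}p{3.6cm}p{5.4cm}}
\toprule
\textbf{Source} & \textbf{Further hypothesis} & \textbf{Main tools}\\
\midrule
\citet{Cramer}; \citet[Theorem 5.41]{vdV} & Third derivatives & Second-order expansion of the score; inverse of a random matrix\\[2pt]
\citet{Hoadley}; \citet{White} & Continuous Hessian & Uniform law of large numbers; inverse of a random matrix\\[2pt]
\citet[Theorem 5.21]{vdV} & Square-integrable Lipschitz constant & Donsker theorem\\[2pt]
\citet[Theorem 2.2]{Kuch} & H\"older Hessian & Banach fixed point theorem\\
\bottomrule
\end{tabular}
\caption{Standard routes to the linear expansion of an MLE.}
\label{tab}
\end{table}

Our proof uses none of these tools. Let $h$ be the error of an MLE, $u$ the suitably scaled score, and $\Delta$ the error in the quantity of interest, whose derivative is $G$. Differentiability at a single point gives
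\[
u=h+o_{\bbP}(\|h\|),\qquad \Delta=Gh+o_{\bbP}(\|h\|).
\]
The unknown length $\|h\|$ cancels from the ratio $\|\Delta-Gu\|/\|u\|$, which therefore tends to zero. Since $u$ is an average of independent centered vectors, only the central limit theorem remains to be applied.

The ingredients are classical. Bounding the estimation error by the score is a step in the arguments of \citet{Huber} and \citet{PP}. Dividing a remainder by $\|h\|$ is the basis of the stochastic differentiability of \citet{Pollard}, and taking the expectation of a supremum over a shrinking ball goes back to \citet{Wald}. The closest work in method is \citet{Kuch}, who compares $h$ with $u$ by deterministic inequalities and also proves that a root exists. Our contribution is a shorter argument rather than a new technique. We compare $\Delta$ with $u$ directly, and show that a first moment bound on one remainder is then all that the theorem requires.

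Section~2 states the result and relates it to that of \citet{Mitra}. Section~3 checks its conditions in linear and logistic regression, and Section~4 discusses two of them. The complete proof is in Appendix~A.2.

\section{General Framework}

\subsection{Notations and Set up}

Let $y_1,\dots,y_n$ be independent, with densities $f_i(y,\beta_{\true})$, where $\beta_{\true}\in\R^{p+q}$. We speak of the \emph{common density case} when these densities depend on neither $i$ nor $n$. This is the set up of \citet[Section 2.1]{Mitra}. In general we allow dependence on both, and suppress $n$ in the notation.

Each model $k$ in a finite set $\calM$ leaves a subvector $\beta_k$ of the parameter free and holds the other coordinates at a fixed value $c_k$. Write $\ell_{k;i}(\beta_k)$ for its log-likelihood at $y_i$, and $\ell_k=\sum_i\ell_{k;i}$. The MLE $\widehat\beta_k$ maximizes $\ell_k$, at least with probability tending to one. Its target $\beta_k^*$ solves $\E\ell_k'(\beta_k^*)=0$, where expectations are always taken under the true law. Filling in $c_k$ gives the augmented vectors $\widetilde\beta_k$ and $\widetilde\beta_k^*$ in $\R^{p+q}$.

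For a measurable $\mu:\R^{p+q}\to\R^d$, the model averaging estimator of $\mu(\beta_{\true})$ is $\sum_k w_k\mu(\widetilde\beta_k)$. Let $\mu_k(\beta_k)=\mu(\beta_k,c_k)$ be the restriction of $\mu$ to model $k$. Let $G_k$ be its derivative at $\beta_k^*$, and let $H_k$ be the limit of $n^{-1}\ell_k''(\beta_k^*)$. Define
\[
s_{k;i}=\ell'_{k;i}(\beta_k^*)-\E\ell'_{k;i}(\beta_k^*),\qquad
Y_{ki}=G_kH_k^{-1}s_{k;i},\qquad M_i=\max_{k\in\calM}\|Y_{ki}\|.
\]
By the definition of $\beta_k^*$, we have $\sum_i s_{k;i}=\ell_k'(\beta_k^*)$. Vectors carry the Euclidean norm, matrices carry the operator norm, and $v^{\otimes2}=vv^\top$.

\subsection{Main Results}

We work under the regularity conditions (R1)--(R4) of Appendix~A.1, together with
\[
(\mathbf{A}1)\qquad \lim_{n\to\infty}\frac1n\sum_{i=1}^n\E\big[M_i^2\,\bbI\{M_i>\epsilon\sqrt n\}\big]=0
\quad\text{for every }\epsilon>0.
\]

\begin{theorem}\label{th}
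Assume (R1)--(R4) and $(\mathbf{A}1)$. Let $w_k\ge0$ be fixed weights with $\sum_kw_k=1$, for which
\begin{equation}\label{eq:var}
\Sigma_w=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\E\Big[\Big(\sum_{k\in\calM}w_kG_kH_k^{-1}s_{k;i}\Big)^{\otimes2}\Big]
\end{equation}
exists. Then
\begin{equation}\label{eq:main}
\sqrt n\sum_{k\in\calM}w_k\{\mu(\widetilde\beta_k)-\mu(\beta_{\true})\}
-\sqrt n\sum_{k\in\calM}w_k\{\mu(\widetilde\beta_k^*)-\mu(\beta_{\true})\}
\toD\calN(0,\Sigma_w).
\end{equation}
\end{theorem}

No candidate has to be correct or nearly correct, and $\Sigma_w$ may be singular. The extension to estimated weights noted by \citet{Mitra} takes one more line at the end of the proof.

\begin{corollary}\label{cor:w}
In Theorem~\ref{th}, suppose that $\widehat w_k\to w_k$ in probability for each $k$. Then \eqref{eq:main} holds with $\widehat w_k$ in place of $w_k$ in both sums.
\end{corollary}

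\subsection{Connection to the development of \citet{Mitra}}

Those authors take consistency of each MLE for $\beta_k^*$ as part of the usual regularity, and use it in their proof. Their appendix lists the following further conditions.
\begin{itemize}
\item[(a)--(c)] The parameter is an interior point, the support is fixed, the score is continuous and the Hessian exists.
\item[(d)] $\E\ell'_{k;i}=0$ and $\E(\ell'_{k;i})^{\otimes2}=-\E\ell''_{k;i}$.
\item[(e)] The averaged Hessian converges to the nonsingular matrix $H_k$.
\item[(f)] For some $\kappa>0$ and all vectors $\lambda$, $n^{-1-\kappa/2}\sum_i\E|\lambda^\top\ell'_{k;i}|^{2+\kappa}\to0$.
\item[(g)] The Hessians have local envelopes $B_i$ with $\E B_i^{1+\delta}\le K$.
\end{itemize}

Three points in their statement need interpretation. First, (b), (f) and (g) are printed at $\beta_{\true}$, which does not belong to a biased model. We read all conditions on model $k$ at $\beta_k^*$, where their proof expands the likelihood. Second, we take $\mu_k$ to be differentiable at $\beta_k^*$, as their Taylor expansion requires. Partial derivatives alone are not enough; see Section~4. Third, their condition (A1) is printed with $M_i$ in place of $M_i^2$, although their proof uses the square. The next result shows that this last discrepancy does not matter.

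\begin{corollary}\label{cor:match}
In the common density case, assume consistency, (a)--(g), and differentiability of each $\mu_k$ at $\beta_k^*$. Then all hypotheses of Theorem~\ref{th} hold and $s_{k;i}=\ell'_{k;i}(\beta_k^*)$. Hence Theorem~1 of \citet{Mitra} holds, with either version of (A1) or with neither. The same is true for unequal densities, provided that (R4) holds and the limit \eqref{eq:var} exists.
\end{corollary}

\section{Model Averaging in Regression Models}

The examples of \citet{Mitra} have fixed covariates, so the densities are unequal. We check that they are covered. Up to constants that affect neither the MLE nor $Y_{ki}$,
\[
\ell_{k;i}(b)=y_i\,x_{ki}^\top b-\psi(x_{ki}^\top b),\qquad \mu(\beta)=\psi'(x^{*\top}\beta).
\]
Here $x_{ki}$ holds the covariates used by model $k$, the point $x^*$ is fixed, and $c_k=0$. Linear regression has $\psi(t)=t^2/2$ and logistic regression has $\psi(t)=\log(1+e^t)$. Suppose that $\|x_{ki}\|\le L$, that $\E|y_i-\E y_i|^3$ is bounded, and that the nonrandom matrices $n^{-1}\ell_k''(\beta_k^*)$ have invertible limits $H_k$.

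In both models $0\le\psi''\le1$ and $|\psi'''|\le1$. In the notation of Appendix~A.1 we may thus take $B_i=L^2$, and
\[
\omega(\ell'_{k;i},r)\le L^3r,\qquad \omega(\mu_k,r)\le\|x^*\|^2r,\qquad\|G_k\|\le\|x^*\|.
\]
The vectors $s_{k;i}=(y_i-\E y_i)x_{ki}$ have bounded third moments. This gives (R2)--(R4) and $(\mathbf{A}1)$.

For (R1), let $2\tau>0$ be the least eigenvalue of $-H_k$ and fix $0<r<\tau/L^3$. For large $n$ and all $v$ with $\|v\|=r$,
\[
n^{-1}v^\top\ell_k'(\beta_k^*+v)\le r\,\|n^{-1}\ell_k'(\beta_k^*)\|-\tau r^2+L^3r^3 .
\]
By Chebyshev's inequality, the right side is negative with probability tending to one. The concave function $\ell_k$ then attains its maximum, and does so only within distance $r$ of $\beta_k^*$. As $r$ can be arbitrarily small, (R1) follows.

Let $X_k$ be the design matrix of model $k$ and let $V=\mathrm{diag}(\mathrm{var}\,y_i)$. Theorem~\ref{th} now applies with
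\[
\Sigma_w=\lim_{n\to\infty}\frac1n\sum_{k,k'}w_kw_{k'}\,G_kH_k^{-1}X_k^\top VX_{k'}H_{k'}^{-1}G_{k'}^\top
\]
whenever the limit exists. The centering in $s_{k;i}$ matters here, because (d) typically fails when a relevant covariate is omitted. For instance, fit only an intercept to $y_i\sim\calN(\gamma(-1)^i,\sigma^2)$. Formula \eqref{eq:var} gives the correct variance $\sigma^2$, whereas uncentered scores give $\sigma^2+\gamma^2$.

\section{Discussion}

We have derived the limit law of the model averaging estimator from a single comparison of each estimate with its score. As in \citet{Mitra}, consistency is a hypothesis of the general theorem, since conditions near $\beta_k^*$ cannot locate a global maximum. We close with two examples, neither of which is used in the proof. They show that the two requirements we have made explicit cannot be dropped.

\emph{Partial derivatives of $\mu$ do not suffice.} Take the single model $y_i\sim\calN_2(\beta,I)$ with $\beta_{\true}=0$. Let $\mu(b)=b_1b_2/\|b\|$ and $\mu(0)=0$. The partial derivatives exist everywhere and vanish at $0$, so \eqref{eq:var} would give $\Sigma_w=0$. Yet $\sqrt n\,\mu(\bar y)=\mu(\sqrt n\,\bar y)$ has the same nondegenerate law for every $n$.

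\emph{Unequal densities need some uniformity, such as (R4).} Put
\[
m_i(\theta)=\theta^2/2-i^{-4}\{1-\cos(i^2\theta)\}.
\]
Let $(y_{i1},y_{i2})$ be normal with mean $(\theta,\gamma-m_i(\theta))$ and identity covariance. The truth is $(\theta,\gamma)=(0,1)$, the only candidate sets $\gamma=0$, and $\mu=\theta$. The score is
\[
\ell_i'(\theta)=y_{i1}-\theta-\{y_{i2}+m_i(\theta)\}m_i'(\theta).
\]
Since $m_i\ge0$ and $m_i'(\theta)$ has the sign of $\theta$, the unique target is $\theta^*=0$. Also $\ell_i'(0)=y_{i1}$, $\ell_i''(0)=-1$, and $|\ell_i''|\le6+2|y_{i2}|$ on $[-1,1]$. So (a)--(g) and $(\mathbf{A}1)$ hold, with $\Sigma_w=1$. The trigonometric terms in the score are summable in $i$. Hence, uniformly in $\theta$,
\[
n^{-1}\ell'(\theta)=\bar y_1-\theta(1+\bar y_2+\theta^2/2)+(1+\theta^2)\,O_{\bbP}(1/n).
\]
The MLE exists because $\ell(\theta)\to-\infty$ as $|\theta|\to\infty$. As $\bar y_2\to1$, it satisfies
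$\widehat\theta=\bar y_1/(1+\bar y_2+\widehat\theta^{\,2}/2)+O_{\bbP}(1/n)$.
It is therefore consistent, but $\sqrt n\,\widehat\theta\toD\calN(0,1/4)$.

\appendix
\section{Appendices}

\subsection*{A.1. Regularity Conditions and Assumptions}

For a map $\phi$ that is differentiable at $\beta_k^*$, put
\[
\omega(\phi,r)=\sup_{0<\|v\|\le r}\frac{\|\phi(\beta_k^*+v)-\phi(\beta_k^*)-\phi'(\beta_k^*)v\|}{\|v\|}.
\]
Differentiability means precisely that $\omega(\phi,r)\to0$ as $r\downarrow0$. We assume the following for each $k\in\calM$, with positive constants $r_0,\delta,K$ that do not depend on $n$ or $i$.
\begin{itemize}
\item[(R1)] $\widehat\beta_k-\beta_k^*\to0$ in probability.
\item[(R2)] The open ball of radius $r_0$ about $\beta_k^*$ lies in the parameter set of model $k$. On this ball $\ell_{k;i}$ is twice differentiable and $\|\ell''_{k;i}\|\le B_i$, where $\E B_i^{1+\delta}\le K$. The map $\mu_k$ is differentiable at $\beta_k^*$.
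\item[(R3)] $n^{-1}\ell_k''(\beta_k^*)$ converges in probability to a nonrandom invertible matrix $H_k$, and $n^{-1}\sum_i\E\|s_{k;i}\|^2$ is bounded.
\item[(R4)] The differentiability in (R2) is uniform. That is, $G_k$ is bounded in $n$ and, for each $\eta>0$,
\[
\sup_n\omega(\mu_k,r)\to0,\qquad\sup_{n,i}\bbP\{\omega(\ell'_{k;i},r)>\eta\}\to0\qquad\text{as }r\downarrow0 .
\]
\end{itemize}
In the common density case, (R4) follows from (R2), because nothing under the two suprema depends on $n$ or $i$. For unequal densities it takes the place of the equicontinuity of the Hessians assumed by \citet{Hoadley}. The variables $\omega(\ell'_{k;i},r)$ are measurable since the scores are continuous.

We use the Lindeberg--Feller theorem in the following form \citep[Proposition 2.27]{vdV}. For each $n$, let $Z_1,\dots,Z_n$ be independent centered random vectors. Suppose that $n^{-1}\sum_i\E Z_i^{\otimes2}\to\Sigma$ and that
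$n^{-1}\sum_i\E[\|Z_i\|^2\bbI\{\|Z_i\|>\epsilon\sqrt n\}]\to0$ for every $\epsilon>0$. Then $n^{-1/2}\sum_iZ_i\toD\calN(0,\Sigma)$.

\subsection*{A.2. Proof of Theorem \ref{th} and Corollary \ref{cor:w}}

Fix $k$ and write
\[
h=\widehat\beta_k-\beta_k^*,\qquad u=-n^{-1}H_k^{-1}\ell_k'(\beta_k^*),\qquad
\Delta_k=\mu_k(\widehat\beta_k)-\mu_k(\beta_k^*).
\]
By (R1) there are constants $r_n\to0$ in $(0,r_0)$ with $\bbP(\|h\|\le r_n)\to1$. The score vanishes at an interior maximum, so the event $A_n=\{\|h\|\le r_n,\ \ell_k'(\widehat\beta_k)=0\}$ also has probability tending to one. Set
\[
a_n=\|H_k^{-1}\|\Big\{\frac1n\sum_{i=1}^n\omega(\ell'_{k;i},r_n)+\big\|n^{-1}\ell_k''(\beta_k^*)-H_k\big\|\Big\},
\qquad b_n=\omega(\mu_k,r_n).
\]
The mean value inequality gives $\omega(\ell'_{k;i},r_n)\le2B_i$, so these variables are uniformly integrable. Thus (R4) yields $\max_i\E\,\omega(\ell'_{k;i},r_n)\to0$, as well as $b_n\to0$. By Markov's inequality and (R3), $a_n\to0$ in probability.

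On $A_n$ we have the identity
\[
H_k(u-h)=\frac1n\sum_{i=1}^n\big\{\ell'_{k;i}(\widehat\beta_k)-\ell'_{k;i}(\beta_k^*)-\ell''_{k;i}(\beta_k^*)h\big\}
+\big\{n^{-1}\ell_k''(\beta_k^*)-H_k\big\}h .
\]
By the definition of $\omega$, therefore, $\|u-h\|\le a_n\|h\|$ and $\|\Delta_k-G_kh\|\le b_n\|h\|$. The first bound implies $\|u\|\ge(1-a_n)\|h\|$. Hence, on $A_n\cap\{a_n<1\}$,
\begin{equation}\label{eq:key}
\|\Delta_k-G_ku\|\le(b_n+\|G_k\|a_n)\|h\|\le\frac{b_n+\|G_k\|a_n}{1-a_n}\,\|u\| .
\end{equation}
The last fraction tends to zero in probability. The $s_{k;i}$ are independent and centered, so $n\E\|u\|^2\le\|H_k^{-1}\|^2\,n^{-1}\sum_i\E\|s_{k;i}\|^2=O(1)$. It follows that
\begin{equation}\label{eq:lin}
\sqrt n\,\Delta_k=\sqrt n\,G_ku+o_{\bbP}(1)=-\frac1{\sqrt n}\sum_{i=1}^nY_{ki}+o_{\bbP}(1).
\end{equation}

The left side of \eqref{eq:main} is $\sqrt n\sum_kw_k\Delta_k$. As $\calM$ is finite, it equals $n^{-1/2}\sum_iZ_i+o_{\bbP}(1)$, where the vectors $Z_i=-\sum_kw_kY_{ki}$ are independent and centered. Their average covariance tends to $\Sigma_w$. Since $\|Z_i\|\le M_i$, condition $(\mathbf{A}1)$ gives the Lindeberg condition. This proves \eqref{eq:main}.

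Finally, \eqref{eq:lin} shows that $\sqrt n\,\Delta_k=O_{\bbP}(1)$. So $\sqrt n\sum_k(\widehat w_k-w_k)\Delta_k=o_{\bbP}(1)$, which proves Corollary~\ref{cor:w}. \qed

\subsection*{A.3. Proof of Corollary \ref{cor:match}}

Consistency is (R1). Conditions (a)--(c) and (g), with the differentiability of $\mu_k$, give (R2). By (d), $s_{k;i}=\ell'_{k;i}(\beta_k^*)$, so \eqref{eq:var} is the variance formula of \citet{Mitra}. By (d) and (g),
\[
\E\|s_{k;i}\|^2=-\mathrm{trace}\,\E\ell''_{k;i}(\beta_k^*)\le(p+q)K^{1/(1+\delta)} .
\]
Together with (e), this gives (R3).

In the common density case, (R4) is automatic and the sequence in \eqref{eq:var} is constant. Condition $(\mathbf{A}1)$ holds by dominated convergence, since $\E M_1^2<\infty$. For unequal densities, the average in $(\mathbf{A}1)$ is at most
\[
\epsilon^{-\kappa}\sum_{k\in\calM}\|G_kH_k^{-1}\|^{2+\kappa}\;n^{-1-\kappa/2}\sum_{i=1}^n\E\|s_{k;i}\|^{2+\kappa}.
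\]
This tends to zero by (f), applied to each coordinate vector $\lambda$. \qed

\end{document}
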